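# Localizing gradual changes of any order at a polynomial rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the localization of a gradual change in the distribution of $T$ time-ordered observations. General-purpose estimators report the time at which the change becomes visible. Their error is about $T^{-1/\kappa}$ for a change of order $\kappa$, and decays only logarithmically for a change that starts like $e^{-1/x}$. We consider all changes whose size solves an unknown linear differential equation with analytic coefficients, and construct one estimator that localizes every such change at a polynomial rate. The rate is $T^{-1/2+o(1)}$ for a large subclass, which contains all finite sums of powers and logarithms with unknown exponents and many changes of infinite order. We also find the exact optimal exponents in a family where $T^{-1/2}$ is out of reach. They can be arbitrarily small, and the same estimator attains all of them.

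## 1 Introduction

A change point analysis asks (a) whether the distribution of a sequence has changed, and (b) when the change began. For a gradual change the second question is the harder one, because the first observations after the onset carry almost no information.

Nie and Nicolae (2021) answer both questions for general data types with a kernel CUSUM statistic. If its population version grows like $x^\kappa$ at time $x$ after the onset, their localization rate is $(\log T/T)^{1/\kappa}$, and the error is essentially a delay. They subtract part of this delay in a linear mixture model. As they note, doing so in general requires constants that are hard to estimate.

The delay can be very long. If a Gaussian mean grows like $e^{-1/x}$, the first $T/\log T$ observations after the onset are asymptotically indistinguishable from those before it. The onset can then be found accurately only by reasoning backwards from later data. We show that this is possible without knowing the form or the order of the change.

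**Contributions.** We regard the onset as a singular point of a differential equation, and fit that equation by linear programming.

1. The estimator has a polynomial rate for every *holonomic* change (Theorem 4.1). This is a nonparametric class, closed under sums and products, and it imposes neither monotonicity nor finite order.
2. The rate is $T^{-1/2+o(1)}$ under a condition on analytic continuation (Theorem 4.2). The condition holds for power laws of every order with analytic amplitudes, so $\kappa$ disappears from the exponent.
3. For sums of exponentials on two time scales, the optimal exponent can equal $1/3,1/4,1/5,\dots$, and the estimator attains it (Theorem 4.3). Hence no single exponent works in Theorem 4.1, for any method.

## 2 Problem Statement

We observe independent $Y_{t,T}\sim P_{t/T}$, $t=1,\dots,T$, in an arbitrary measurable space. Fix a kernel with feature map $\phi$ into a separable Hilbert space $\mathcal H$, and put
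$$\mu(u)=\mathbb E_{P_u}\phi(Y),\qquad F(u)=\|\mu(u)-\mu(0)\|_{\mathcal H}^2 .$$
The change point is $\rho^*=\sup\{u: F=0\text{ on }[0,u]\}$. We assume $\rho^*\in(0,1)$ and write $f(x)=F(\rho^*+x)$.

**Assumption 1.** $\sup_u\mathbb E_{P_u}\|\phi(Y)\|^2<\infty$, and $\mu$ is continuous and of bounded variation.

**Assumption 2.** The function $f$ is *holonomic*: on some interval $(0,x_0)$ it is a smooth solution of
$$a_n f^{(n)}+\dots+a_1f'+a_0f=0, \tag{1}$$
where the $a_j$ are holomorphic near $0$ and $a_n\not\equiv0$.

The order $n$, the functions $a_j$ and the length $x_0$ are all unknown. The least possible $n$ is the *rank* of $f$. A holonomic function continues analytically along every path in a small punctured disc around $0$, and we call these continuations its *branches*. We say that $f$ is *cyclic* if its branches span a space whose dimension equals the rank.

**Examples.** Holonomic functions are closed under sums, products, differentiation and integration. They include $x^\beta$, $\log x$, $e^{-a/x^r}$ for rational $r$, $e^{-1/x}\sin(1/x)$, and the diffusion front $\operatorname{erfc}\sqrt{a/x}$. So Assumption 2 holds whenever
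$$\mu(\rho^*+x)-\mu(0)=\sum_{j=1}^J w_j(x)g_j(x) \tag{2}$$
for small $x$, with holonomic $w_j$ and convergent $\mathcal H$-valued power series $g_j$. This covers finite mixtures of arbitrary distributions with holonomic weights, for any kernel.

If $w_j=x^{\beta_j}(\log x)^{k_j}$ with real $\beta_j$ and integers $k_j\ge0$, then $f$ is cyclic by Lemma 5 below. It stays cyclic when all $w_j$ are multiplied by $e^{q(1/x)}$ for a polynomial $q$, since this changes neither the rank nor the dimension spanned by the branches.

## 3 Methodology

Grid points are multiples of $1/T$. Put
$$L=\log T,\quad N=\lceil L\rceil,\quad \varepsilon=\frac{L}{\sqrt T},\quad h=\frac1{\log L},\quad \eta=e^{-(\log L)^2},\quad \Delta=e^{-(\log L)^3}.$$

**Pilot.** Let $\hat\mu$ be the average of $\phi(Y_{t,T})$ over $t\le\lceil T/L\rceil$. At grid points, estimate $S(u)=\int_0^uF$ by
$$\hat S(u)=\frac1T\sum_{t=2}^{uT}\big\langle\phi(Y_{t-1,T})-\hat\mu,\ \phi(Y_{t,T})-\hat\mu\big\rangle . \tag{3}$$
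Let $\tau$ be the first grid point with $|\hat S(\tau)|>2\varepsilon$.

**Derivatives.** Take a best uniform approximation to $\hat S$, on the grid points of $[u,u+\Delta]$, by a polynomial of degree at most $N$. Let $\hat F_j(u)$ be its $(j+1)$-th derivative at $u$.

**Localization.** Call a pair of integers $\nu,p\ge1$ *feasible at $\theta$* if there are real polynomials
$$\hat b_j(u)=\sum_{i=0}^Nb_{ji}(u-\tau)^i,\qquad |b_{ji}|\le h^{-i-1},$$
such that, at all grid points $u\in[\tau+\eta,\tau+h/4]$,
$$\Big|(u-\theta)^p\hat F_\nu(u)+\sum_{j<\nu}\hat b_j(u)\hat F_j(u)\Big|\le T^{-1/2}\Delta^{-\nu-3}. \tag{4}$$
Order the pairs with $\nu+p\le N$ by $\nu+p$, and then by $\nu$. Select the first pair that is feasible at some grid point $\theta\in[0,1]$. The estimator $\tilde\rho$ is the smallest such $\theta$.

Thus $\tilde\rho$ is the singular point of the simplest equation that fits the data. The only input is the kernel matrix.

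## 4 Theory

In all statements the path $(P_u)$ is fixed and $T\to\infty$.

**Theorem 4.1.** *Under Assumptions 1 and 2 there is $\gamma>0$, depending on $f$, such that*
$$\mathbb P\big(|\tilde\rho-\rho^*|\le T^{-\gamma}\big)\to1 .$$

**Theorem 4.2.** *If in addition $f$ is cyclic, the conclusion holds for every $\gamma<1/2$.*

*Remark.* For the linear mixture model of Nie and Nicolae (2021), this replaces $(\log T/T)^{1/4}$ by $T^{-1/2+o(1)}$. The same rate holds for a mean that grows like $x^{100}$, like $x^{\sqrt2}+x^\pi\log x$, or like $e^{-1/x}$.

For integers $n,r\ge1$, let $\mathcal F_{n,r}$ be the set of $F$ with $\rho^*\in[1/3,2/3]$ and
$$f(x)=e^{-1/x^r}\sum_{j=0}^{n-1}g_j(x)e^{-j/x}.$$
Here each $g_j$ is holomorphic in the unit disc, continuous on its closure, real on the real axis, and satisfies $|g_j-1|\le1/2$. Put
$$a_{n,r}=\frac{r}{2(nr-n+1)} .$$

**Theorem 4.3.**

*(1) If Assumption 1 holds and $F\in\mathcal F_{n,r}$, the conclusion of Theorem 4.1 holds for every $\gamma<a_{n,r}$.*

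*(2) Let $P_u=\mathcal N(\sqrt{F(u)},1)$, with the linear kernel. For every sequence of estimators $\bar\rho$ and every $\gamma>a_{n,r}$, there is a fixed $F\in\mathcal F_{n,r}$ such that $\mathbb P(|\bar\rho-\rho^*|>T^{-\gamma})>1/3$ for infinitely many $T$.*

*Remark.* Members of $\mathcal F_{1,r}$ have rank one and are therefore cyclic. Since $a_{1,r}=1/2$, the exponent in Theorem 4.2 is optimal. Since $a_{n,2}=1/(n+1)$, the exponent in Theorem 4.1 must depend on $f$.

*Remark.* The upper bounds use only that $F$ is continuous, that $f$ is holonomic, and that $\max|\hat S-S|\le\varepsilon$ with probability tending to one. They therefore apply to dependent data with this property. They also apply to $F(u)=\mathbb E_{P_u}\psi-\mathbb E_{P_0}\psi$ for a scalar feature $\psi$, with $\hat S$ its centered partial sums. For example, a mean equal to $\operatorname{erfc}\sqrt{a/x}$ is localized at rate $T^{-1/2+o(1)}$: it has rank two, and its branches $f$ and $2-f$ are independent.

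## 5 Related Work

**Gradual changes.** For a mean growing like $x^\beta$, the rates of Vogt and Dette (2015) and Nie and Nicolae (2021) are about $T^{-1/(2\beta+2)}$. Mallik et al. (2013) obtain $T^{-1/(2\beta+1)}$ in regression. Up to slowly growing factors, this is also the best rate in Hušková et al. (2026), who treat the delay by a bootstrap. Hušková (1999) and Döring and Jensen (2015) study parametric onsets.

The closest result is that of Goldenshluger et al. (2006). They obtain a nearly parametric rate for a jump in an otherwise analytic function, observed through a known convolution of finite order. In our setting the singularity is unknown and may have infinite order.

**Fitting differential equations.** Locating a singularity through a fitted equation is the method of differential approximants (Guttmann and Joyce, 1972). Batenkov (2009) uses it to reconstruct piecewise solutions from their moments. In both works the coefficients are polynomials of fixed degree. With arbitrary analytic coefficients the problem is infinite-dimensional, and Theorem 4.3 shows that it can be much less stable. Demanet and Townsend (2019) study noisy extrapolation inside a domain of analyticity.

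**Tools.** The determinant in the proof of Theorem 4.1 is modelled on the Siegel–Shidlovskii method (Shidlovskii, 1989). The gluing of sectors is the Cauchy–Heine argument behind the Ramis–Sibuya theorem (see Balser, 2000). The lower bound uses Hermite's approximations to exponentials.

## 6 Discussion

The time at which a gradual change becomes visible does not limit how accurately its onset can be dated. The results have three limitations. They are pointwise in the path. The tuning sequences are chosen to simplify the proofs and take effect only for very large $T$, so we claim nothing about performance at practical sample sizes. Finally, some natural onsets are not holonomic, such as $e^{-1/x^r}$ with irrational $r$. We do not know the optimal exponent for a general holonomic change.

## A Summary of the Proposed Procedure

**Algorithm 1** Localization by a fitted equation

1. **input**: kernel matrix of $\{Y_{t,T}\}$.
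2. **prepare**: compute $\hat S$ from (3).
3. **detection**: compute $\tau$. If it does not exist, **return** $1$. If $\tau+h>1$, **return** $\tau$.
4. **localization**: compute the $\hat F_j$. For each pair $(\nu,p)$ in order, and each grid point $\theta$ in increasing order, **return** $\theta$ if (4) is feasible.
5. If no pair is feasible, **return** $\tau$.

**Computational complexity.** The statistic (3) takes $O(T^2)$ operations. The rest consists of $O(TL^2)$ linear programs, each with $O(L^2)$ variables and $O(T)$ constraints.

## B Technical Proofs

**Notations.** Let $\Omega_T$ be the event that $|\hat S-S|\le\varepsilon$ at all grid points. Apart from Lemma 1 and Section B.5, we work on $\Omega_T$ with $T$ large. Constants $C$ and factors $T^{o(1)}$ are deterministic and may depend on the path. Fixed powers of $L$, $1/h$, $1/\eta$ and $1/\Delta$ are $T^{o(1)}$.

The complex variable $z$ is measured from $\rho^*$. With $n$ the rank of $f$, the vector $y=(f,\dots,f^{(n-1)})^\top$ satisfies $y'=A(z)y$, where $A$ is meromorphic and $|A(z)|\le C|z|^{-p_0}$ for some integer $p_0\ge1$. By Gronwall's inequality, any fixed fundamental matrix $Y$ satisfies
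$$|Y(z)|+|Y(z)^{-1}|\le\exp(C|z|^{-p_0}) \tag{5}$$
for small $z$ in any bounded range of arguments.

We use the polynomial inequalities of Markov, Chebyshev and Remez (Borwein and Erdélyi, 1995). We also use the two-constants theorem (Ransford, 1995): a holomorphic function bounded by $M$ on a domain, and by $m\le M$ on part of its boundary, is bounded by $m^\omega M^{1-\omega}$ at any point where that part has harmonic measure at least $\omega$. The part may be a slit.

### B.1 Technical Lemmas

**Lemma 1.** $\mathbb P(\Omega_T)\to1$.

**Lemma 2.**

*(i) Fix $\nu,p\ge1$. If $f$ is annihilated by an operator $z^p\partial^\nu+\sum_{j<\nu}a_j\partial^j$ with coefficients holomorphic near $0$, then $(\nu,p)$ is feasible at some grid point. In particular, the selected pair lies in a fixed finite set.*

*(ii) Let $(\nu,p)$ be the selected pair and $\delta=\tilde\rho-\rho^*$. Put*
$$\Lambda=\sum_{j\le\nu}b_j\partial^j,\qquad b_\nu(z)=(z-\delta)^p,\qquad b_j(z)=\hat b_j(\rho^*+z)\quad(j<\nu).$$
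*Then $|b_j|\le C/h$ on $|z|\le h/4$, and for each fixed $B>0$,*
$$|\Lambda f(x)|\le T^{-1/2+o(1)},\qquad L^{-B}\le x\le h/5. \tag{6}$$

By part (i), we may treat $(\nu,p)$ as fixed from now on.

**Lemma 3.** *Suppose that $|y(z)|\le\exp(C|z|^{-\sigma})$ in each bounded range of arguments, with $C$ depending on the range. Fix $0<\beta<1/\sigma$ and $\Theta>0$. Then $|\Lambda f(z)|\le T^{-1/2+o(1)}$ for $|z|=L^{-\beta}$ and $0\le\arg z\le\Theta$.*

**Lemma 4.** *Suppose that $(f,\dots,f^{(\nu)})^\top=Mw$ for a fixed meromorphic matrix $M$ and a vector of functions $w$. Put $c=(b_0,\dots,b_\nu)M$, so that $\Lambda f=cw$. Then $\delta$ is a fixed linear combination of finitely many Laurent coefficients of $c$ at $0$.*

**Lemma 5.** *If $y$ grows at most like a power of $1/|z|$ in each bounded range of arguments, then $f$ is cyclic.*

### B.2 Proof of Theorem 4.1

We use the Hukuhara–Turrittin theorem (Wasow, 1965, §19; van der Put and Singer, 2003, Chapters 3 and 7). After a substitution $z=s^d$, the system $y'=Ay$ has a formal fundamental matrix
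$$\hat Y=\hat H(s)s^Ge^{Q(s)}.$$
Here $\hat H$ is an invertible matrix of formal Laurent series, $Q=\operatorname{diag}(q_1,\dots,q_n)$ with each $q_i$ a polynomial in $1/s$ without constant term, and $G$ is a constant matrix commuting with $Q$. Moreover, finitely many open sectors $\Sigma_\alpha$ cover a punctured neighborhood of $s=0$. Each carries a true fundamental matrix $Y_\alpha=H_\alpha s^Ge^Q$, with $H_\alpha$ holomorphic and asymptotic to $\hat H$.

In particular, $H_\alpha^{\pm1}$ and $s^{\pm G}$ grow at most polynomially on closed subsectors. We also use an elementary fact:

(∗) If the leading term of a nonconstant polynomial in $1/s$ has nonpositive real part throughout an open sector, then this real part is negative there.

**Step 1: a ray of fastest growth.** Write each branch of $y$ on $\Sigma_\alpha$ as $Y_\alpha\xi$. Call $(\alpha,i)$ *growing* if $\xi_i\ne0$ for some branch, and the leading term of $q_i$ has positive real part in some direction of $\Sigma_\alpha$. If $\xi_i\neq0$ and $(\alpha,i)$ is not growing, then $e^{q_i}$ is bounded on closed subsectors, by (∗).

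If no pair is growing, Lemma 5 and Theorem 4.2 (proved independently in B.3) finish the proof. Otherwise let $r\ge1$ be the largest degree of $q_i$ over growing pairs. Then
$$|y|\le\exp(C|s|^{-r}) \tag{7}$$
in each bounded range of arguments.

Let $E$ be the diagonal projection onto the indices with $\deg q_i\ge r$, and let $\ell\ge1$ be its rank. It commutes with $G$ and $Q$. Put
$$\Pi_\alpha=H_\alpha EH_\alpha^{-1}=Y_\alpha EY_\alpha^{-1}.$$
By the choice of $r$, there are a sector $\Sigma_{\alpha_0}$, a ray $\mathcal R$ in it, a branch of $y$, and $\lambda>0$ such that, for small $s\in\mathcal R$,
$$|\Pi_{\alpha_0}y|\ge e^{\lambda|s|^{-r}},\qquad |(I-\Pi_{\alpha_0})y|\le |s|^{-C}e^{C|s|^{-(r-1)}} . \tag{8}$$
Below, $\lambda$ denotes a positive constant that may decrease from line to line.

**Step 2: the projections nearly agree.** Divide a neighborhood of $0$ into finitely many closed sectors, called tiles, each contained (apart from its vertex) in an assigned $\Sigma_\alpha$. Arrange that $\mathcal R$ is interior to a tile assigned to $\alpha_0$.

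Near a ray shared by two tiles, use the same branch of $s^G$ for both and write $Y_{\alpha'}=Y_\alpha\Gamma$ with $\Gamma$ constant. Since
$$e^Q\Gamma e^{-Q}=s^{-G}H_\alpha^{-1}H_{\alpha'}s^G,$$
each $\Gamma_{ij}e^{q_i-q_j}$ grows at most polynomially in an open sector around the ray. Also
$$\Pi_{\alpha'}-\Pi_\alpha=H_\alpha s^G\,e^Q(\Gamma E-E\Gamma)e^{-Q}\,s^{-G}H_{\alpha'}^{-1}.$$
An entry $(i,j)$ of $\Gamma E-E\Gamma$ can be nonzero only if $\Gamma_{ij}\ne0$ and exactly one of $q_i,q_j$ has degree at least $r$. Then $q_i-q_j$ has degree at least $r$, and by (∗) its leading term has negative real part on the ray. Hence, on shared rays,
$$|\Pi_{\alpha'}-\Pi_\alpha|\le Ce^{-\lambda|s|^{-r}}. \tag{9}$$

**Step 3: a small determinant.** Reducing derivatives by the minimal equation of $f$ gives an $\ell\times n$ matrix $R(z)$ such that every solution $v$ of that equation satisfies
$$\big(\Lambda v,(\Lambda v)',\dots,(\Lambda v)^{(\ell-1)}\big)^\top=R\,\big(v,\dots,v^{(n-1)}\big)^\top .$$
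The entries of $R$ are linear combinations of the $b_j$ and their derivatives, with fixed meromorphic coefficients.

Let $D_\alpha$ be $s^P$ times the vector of $\ell\times\ell$ minors of $R\Pi_\alpha$, where $P$ is a large fixed integer. Lemma 2(ii), Cauchy's estimates and (9) give the following on the tiles, for $|z|\le h/16$.

- (a) We have $|D_\alpha|\le T^{o(1)}$, and $|D_{\alpha'}-D_\alpha|\le T^{o(1)}e^{-\lambda|s|^{-r}}$ on shared rays.
- (b) All $D_\alpha$ have the same asymptotic series $\sum_{j\ge0}\hat D_js^j$. For fixed $J$, the remainder after the term $s^J$ is at most $T^{o(1)}|s|^{J+1}$.
- (c) Each entry of $\hat D_j$ is a fixed polynomial in finitely many Taylor coefficients of $b_0,\dots,b_\nu$ at $0$.

Let $s_0=KL^{-1/r}$, with $K$ to be chosen. Fix $\Theta>0$ so that the branch in (8) is reached with $|\arg s|<\Theta$. By (7), $|\Lambda f|\le T^{C/K^r+o(1)}$ on
$$\{s_0/8<|s|<s_0,\ |\arg s|<\Theta+1\},$$
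with $C$ independent of $K$. On the real segment $[s_0/4,s_0/2]$ we have (6). The two-constants theorem gives
$$|\Lambda f|\le T^{-\omega/2+C/K^r+o(1)}\quad\text{for } s_0/5\le|s|\le3s_0/5,\ |\arg s|\le\Theta .$$
By scale invariance, $\omega>0$ depends on neither $K$ nor $T$. Fix $K$ so large that the right side is at most $1$.

Let $\mathcal I=\{s\in\mathcal R:s_0/4\le|s|\le s_0/2\}$. On $\mathcal I$, Cauchy's estimates give $|Ry|\le T^{o(1)}$. Since $|s|^{-r}\asymp L$ there, (8) yields
$$|R\Pi_{\alpha_0}y|\le T^{o(1)},\qquad|\Pi_{\alpha_0}y|\ge T^{\lambda}.$$
Let the columns of $U$ be an orthonormal basis of the range of $\Pi_{\alpha_0}$, the first being proportional to $\Pi_{\alpha_0}y$. Then $R\Pi_{\alpha_0}=(RU)(U^*\Pi_{\alpha_0})$, and the first column of the square matrix $RU$ has norm at most $T^{-\lambda+o(1)}$. Every minor contains the factor $\det(RU)$, so
$$|D_{\alpha_0}|\le T^{-\lambda}\quad\text{on }\mathcal I. \tag{10}$$

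**Step 4: from the segment to the origin.** Truncate each tile at radius $s_0$, and add up the Cauchy integrals of the $D_\alpha$ over the boundaries of the tiles. For $s\in\mathcal R$ with $|s|\le s_0/2$, the sum equals $D_{\alpha_0}(s)$.

The circular arcs contribute a function $D^*$ that is holomorphic in $|s|<s_0$ and at most $T^{o(1)}$ on $|s|\le3s_0/4$. On each shared ray we have $|\zeta-s|\ge|\zeta|/C$. So by (a) the rays contribute at most
$$T^{o(1)}\int_0^{s_0}e^{-\lambda v^{-r}}\,\frac{dv}v ,$$
which is bounded by a negative power of $T$.

By (10), $|D^*|\le T^{-\lambda}$ on $\mathcal I$. The two-constants theorem extends this bound, with a smaller $\lambda$, to $|s|\le s_0/2$. Therefore $|D_{\alpha_0}|\le T^{-\lambda}$ on all of $\mathcal R\cap\{|s|\le s_0/2\}$.

Fix $J$ and put $s_1=T^{-\lambda/(J+1)}$. By (b), the polynomial $\sum_{j\le J}\hat D_js^j$ is at most $T^{o(1)}s_1^{J+1}$ on $\mathcal R\cap\{|s|\le s_1\}$. Rescaling by $s_1$ gives
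$$\max_{j\le J}|\hat D_j|\le T^{-\lambda/(J+1)+o(1)} . \tag{11}$$

**Step 5: algebra.** Regard the Taylor coefficients of $b_0,\dots,b_\nu$ as free complex variables. We claim that $b_\nu(0)=0$ whenever all $\hat D_j$ vanish.

The entries of $\hat Y$ lie in a differential field whose constants are $\mathbb C$. In this field, distinct exponentials $e^q$ are linearly independent over the ring generated by formal Laurent series, powers of $s$, and $\log s$ (van der Put and Singer, 2003, §3.2). Let $\hat v_i$ be the first entry of the $i$-th column of $\hat Y$.

If all $\hat D_j$ vanish, then $R\hat YE$ has rank less than $\ell$. Its columns selected by $E$ form the Wronskian matrix of the corresponding $\Lambda\hat v_i$. So some nontrivial constant combination $\hat v\neq0$ of these $\hat v_i$ satisfies $\Lambda\hat v=0$. Every term of $\hat v$ carries a nontrivial exponential, so $\hat v$ is not a power series. But if $b_\nu(0)\ne0$, then $\Lambda$ has $\nu$ independent power series solutions, and these span all its solutions in the field. This proves the claim.

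Hilbert's Nullstellensatz holds over $\mathbb C$ in countably many variables (Lang, 1952). So for some fixed $k$ and $J$, the polynomial $b_\nu(0)^k$ is a combination of the entries of $\hat D_0,\dots,\hat D_J$ with fixed polynomial multipliers. For the selected operator, each fixed Taylor coefficient is at most $T^{o(1)}$ in modulus. By (11),
$$|\delta|^{pk}=|b_\nu(0)|^k\le T^{-\lambda/(J+1)+o(1)} .$$
Lemma 1 completes the proof. $\square$

### B.3 Proof of Theorem 4.2

Apply Lemma 4 with $w=y$. Since $f$ is cyclic, the branches $y(e^{2\pi ij}z)$, $0\le j<n$, are the columns of a fundamental matrix $Y$. The row $c$ is single-valued, so the entries of $cY$ are branches of $\Lambda f$.

By (5), Lemma 3 applies with $\sigma=p_0$ and $\beta=1/(2p_0)$. It gives $|cY|\le T^{-1/2+o(1)}$ on the circle $|z|=L^{-\beta}$. On this circle $|Y^{-1}|\le e^{C\sqrt L}$, so $|c|\le T^{-1/2+o(1)}$. By Cauchy's formula, every fixed Laurent coefficient of $c$ obeys the same bound. Lemmas 4 and 1 give the result. $\square$

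### B.4 Proof of Theorem 4.3(1)

In this section and the next, put $a=a_{n,r}$ and $m=\lfloor aL/\log L\rfloor$. Then
$$m!=T^{a+o(1)},\qquad m^m=T^{a+o(1)},\qquad (C/h)^m=T^{o(1)},\qquad a+a(n-1)\Big(1-\frac1r\Big)=\frac12 . \tag{12}$$

The case $n=1$ follows from Theorem 4.2, so let $n\ge2$. Apply Lemma 4 with $w_j=e^{-1/z^r-j/z}$, $0\le j<n$. Choose $P$ so that $z^PM$ is holomorphic, and write $z^Pc_j=\sum_{i\ge0}c_{ji}z^i$. The $c_{ji}$ are real, and $|c_{ji}|\le T^{o(1)}(4/h)^i$.

Fix $0<\beta<1/r$ and put
$$\chi(z)=z^Pe^{1/z^r}\Lambda f(z)=\sum_{j,i}c_{ji}z^ie^{-j/z}.$$
By Lemma 3 with $\sigma=r$, the Laurent coefficients of $\chi$ satisfy $|\chi_k|\le T^{-1/2+o(1)}L^{\beta k}$ for all $k\in\mathbb Z$.

Define $B_j(v)=\sum_ic_{ji}(v-j)^i/i!$. Expanding the exponentials and using the beta integral, we get for $i\ge0$ and $k\ge1$
$$c_{ji}=B_j^{(i)}(j),\qquad\chi_i=\sum_jB_j^{(i)}(0),\qquad(-1)^k(k-1)!\,\chi_{-k}=\sum_j\int_0^jB_j(v)v^{k-1}dv. \tag{13}$$

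Let $\bar B_j$ be the sum of the terms of $B_j$ with $i<m$. By (12), $B_j-\bar B_j$ and each of its fixed derivatives are at most $T^{-a+o(1)}$ on $[0,n]$. Put $W(v)=\sum_{j>v}\bar B_j(v)$ on $(0,n-1)$. For $1\le k\le(n-1)m$,
$$(k-1)!\,L^{-\beta k}\le(CL^{1-\beta})^{(n-1)m}=T^{a(n-1)(1-\beta)+o(1)}.$$
So for these $k$, (13) gives
$$\Big|\int_0^{n-1}W(v)v^{k-1}dv\Big|\le T^{-a'+o(1)},\qquad a'=\tfrac12-a(n-1)(1-\beta)<a. \tag{14}$$

The function $W$ has $n-1$ polynomial pieces of degree less than $m$, so it changes sign fewer than $(n-1)m$ times. Choose a monic polynomial $\pi$ with one zero at each sign change, so that $\pi W$ has constant sign. Its coefficients have absolute sum at most $C^m$, and (14) gives $\int|\pi W|\le T^{-a'+o(1)}$.

On each unit interval, $\max|\pi|\ge C^{-m}$ by Chebyshev's inequality. By Remez's inequality, each of $|\pi|$ and $|W|$ is at least $C^{-m}$ times its maximum on three quarters of the interval. Hence $|W|\le T^{-a'+o(1)}$.

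By the inequalities of Chebyshev and Markov, the same bound holds on $[0,n]$ for each polynomial piece of $W$ and its fixed derivatives. Taking differences of consecutive pieces, it holds for $\bar B_j$, and thus for $B_j$, when $j\ge1$. The first identity in (13) now bounds each fixed $c_{ji}$ with $j\ge1$, and the second then bounds $c_{0i}$.

Lemma 4 gives $|\delta|\le T^{-a'+o(1)}$. By (12), $a'\to a$ as $\beta\uparrow1/r$. $\square$

### B.5 Proof of Theorem 4.3(2)

**Step 1: imitating a pole.** Fix $0\le j<n$ and $k\ge1$. We claim that there are real polynomials $\pi_0,\dots,\pi_{n-1}$, bounded by $T^{a+o(1)}$ on the unit disc, such that
$$\sup_{x>0}\ e^{-1/(2x^r)}\Big|x^{-k}e^{-j/x}-\sum_l\pi_l(x)e^{-l/x}\Big|\le T^{a-1/2+o(1)}. \tag{15}$$

Put $m_j=m+k$, and $m_l=m$ for $l\ne j$. Let $V(x)$ be the divided difference of $v\mapsto e^{-v/x}$ at the nodes $l=0,\dots,n-1$, taken with multiplicities $m_l+1$. Its order is $m'=nm+n+k-1$, so $|V(x)|\le x^{-m'}/m'!$. By the residue theorem,
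$$V(x)=\sum_le^{-l/x}\sum_{i\le m_l}d_{li}\frac{(-1/x)^i}{i!},$$
where $d_{li}$ is the coefficient of $(v-l)^{-i-1}$ in the expansion of $\prod_{l'}(v-l')^{-m_{l'}-1}$ at $l$. Cauchy's estimate on circles of radius $1/2$ gives $|d_{li}|\le C^m$. Also $|d_{j,m+k}|=\prod_{l\ne j}|j-l|^{-m-1}\ge C^{-m}$.

Multiply $V$ by $(-1)^{m+k}(m+k)!\,x^m/d_{j,m+k}$. The result has the form
$$\Big(x^{-k}+\sum_{1\le k'<k}e_{k'}x^{-k'}\Big)e^{-j/x}+\sum_l\tilde\pi_l(x)e^{-l/x},$$
where $|e_{k'}|\le C^m$ and the polynomials $\tilde\pi_l$ are bounded by $C^mm!$ on the unit disc. Its modulus is at most $C^mm^{-(n-1)m}x^{-(m'-m)}$. Moreover,
$$\sup_{x>0}e^{-1/(2x^r)}x^{-(m'-m)}\le C^mm^{(n-1)m/r}.$$
Now (15) follows from (12) by induction on $k$.

**Step 2: two close paths.** Take $F\in\mathcal F_{n,r}$ with $\rho^*<2/3$ and polynomial $g_j$ satisfying $\sup|g_j-1|<1/2$. Put $\delta=3T^{-\gamma}$ and $x=u-\rho^*-\delta$. For $x>0$,
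$$F(u)=e^{-1/x^r}\sum_je^{-j/x}\,g_j(x+\delta)\exp\Big\{\frac1{x^r}-\frac1{(x+\delta)^r}+\frac jx-\frac j{x+\delta}\Big\}.$$
Expand in $\delta$ to a sufficiently high fixed order. Uniformly for $L^{-2}\le x\le1$, the factor multiplying $e^{-j/x}$ is $g_j(x)+\delta\,l_j(x)+O(1/T)$, where $l_j$ is a Laurent polynomial with bounded degrees and coefficients.

Replace each negative power of $x$ using (15). This produces polynomials $\tilde g_j$ with $|\tilde g_j-g_j|\le T^{a-\gamma+o(1)}\to0$ on the unit disc. Let $\tilde F\in\mathcal F_{n,r}$ have change point $\rho^*+\delta$ and coefficients $\tilde g_j$. Since $\tilde F(u)\ge\frac12e^{-1/x^r}$, for $x\ge L^{-2}$ we get
$$\big|\sqrt F-\sqrt{\tilde F}\big|\le\frac{|F-\tilde F|}{\sqrt{\tilde F}}\le T^{a-\gamma-1/2+o(1)}+O(1/T)=o(T^{-1/2}).$$
For $x\le L^{-2}$, both functions are $O(e^{-L^2/2})$. So the Kullback–Leibler divergence between the two samples tends to zero. As the change points are $3T^{-\gamma}$ apart, for large $T$ no estimator has error at most $T^{-\gamma}$ with probability at least $2/3$ under both.

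**Step 3: a fixed path.** Give $\mathcal F_{n,r}$ the complete metric induced by $\rho^*$ and the supremum norms of the $g_j$. Let $\mathcal K_i$ be the set of $F$ with $\mathbb P(|\bar\rho-\rho^*|\le T^{-\gamma})\ge2/3$ for all $T\ge i$. It is closed, because the law of the sample is continuous in total variation, and the probability of a closed interval is upper semicontinuous in its center.

If the assertion failed, the $\mathcal K_i$ would cover $\mathcal F_{n,r}$. By Baire's theorem, one of them would contain a nonempty open set. The paths allowed in Step 2 are dense, so this open set contains such an $F$. It also contains $\tilde F$ for large $T$, which contradicts Step 2. $\square$

### B.6 Proof of Lemma 1

Write $\phi(Y_{t,T})-\mu(0)=m_t+\xi_t$, where $m_t=\mu(t/T)-\mu(0)$. Replacing $\hat\mu$ by $\mu(0)$ changes (3) by at most
$$2\|\hat\mu-\mu(0)\|\cdot\frac1T\sum_t\|m_t+\xi_t\|+\|\hat\mu-\mu(0)\|^2=O_p\big(\sqrt{L/T}\big).$$
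Each of $\langle\xi_{t-1},\xi_t\rangle$, $\langle m_{t-1},\xi_t\rangle$ and $\langle\xi_{t-1},m_t\rangle$ is a martingale difference sequence with bounded variances. By Doob's inequality they contribute $O_p(T^{-1/2})$, uniformly in $u$. Bounded variation gives $T^{-1}\sum_{t=2}^{uT}\langle m_{t-1},m_t\rangle=S(u)+O(1/T)$. All these errors are $o_p(\varepsilon)$. $\square$

### B.7 Proof of Lemma 2

**Local bounds.** Let $\eta/2\le x\le h$. Since $\sqrt\Delta\,\eta^{-p_0}\to0$, Gronwall's inequality gives $|y|\le2|y(x)|$ on the disc $|z-x|\le\sqrt\Delta$. So on $[x,x+\Delta]$, the function $S(\rho^*+\cdot)$ differs from its Taylor polynomial of degree $N$ at $x$ by at most $\Delta^{N/2}|y(x)|\le T^{-2}|y(x)|$.

Apply Markov's inequality to the first $n$ derivatives of this polynomial, and absorb the remainder on the left. This gives
$$|y(x)|\le T^{o(1)}\sup_{[x,x+\Delta]}|S(\rho^*+\cdot)|. \tag{16}$$
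In particular, the Taylor remainder is at most $1/T$, and $|f^{(j)}(x)|\le T^{o(1)}|y(x)|\le T^{o(1)}$ for each fixed $j$.

If $u=\rho^*+x$ is a grid point, the fitted polynomial and the Taylor polynomial differ by at most $2(\varepsilon+1/T)$ on the grid. By Markov's inequality they differ by at most twice this amount on the whole window. So for fixed $j$,
$$|\hat F_j(u)-f^{(j)}(x)|\le4(\varepsilon+1/T)(2N^2/\Delta)^{j+1}\le T^{-1/2}\Delta^{-j-2}. \tag{17}$$

**The pilot.** On $\Omega_T$ we have $\tau>\rho^*$ and $|S|\le4\varepsilon$ on $[0,\tau]$. At $x=L^{-1/(2p_0)}$, (5) gives $|y(x)|\ge T^{-o(1)}$. By (16), $\tau<\rho^*+x+\Delta$. Thus $\tau-\rho^*=o(h)$, and (17) holds at all points used in (4).

**Part (i).** Taking real parts of their Taylor coefficients, we may assume that the $a_j$ are real. Let $\hat b_j$ be the Taylor polynomial of degree $N$ of $a_j(u-\rho^*)$ at $\tau$. Its coefficients are at most $C^{i+1}\le h^{-i-1}$, and its error on $[\tau,\tau+h]$ is at most $(Ch)^N\le1/T$. Let $\theta$ be a grid point nearest to $\rho^*$. By (17), the left side of (4) is at most
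$$CT^{-1/2}\Delta^{-\nu-2}+T^{-1+o(1)},$$
so (4) holds. Dividing (1) by a unit, and multiplying by $z$ if necessary, provides at least one such pair.

**Part (ii).** The coefficient bounds give $|\hat b_j|\le2/h$ on $|u-\tau|\le h/2$, and this disc contains $|z|\le h/4$. Let $L^{-B}\le x\le h/5$.

If $\rho^*+x\ge\tau+2\eta$, then $\rho^*+x$ is within $1/T$ of a point used in (4). In this case (6) follows from (4), (17) and $|(\Lambda f)'|\le T^{o(1)}$.

Otherwise (16) gives $|y(x-3\eta)|\le T^{-1/2+o(1)}$. Since $\eta L^{Bp_0}\to0$, Gronwall's inequality gives the same bound at $x$, and (6) follows again. $\square$

### B.8 Proof of Lemma 3

Choose $0<\beta'<\beta$ with $\beta+\beta'<1/\sigma$. In the coordinate $\log z$, consider the upper half-disc with center $-\beta\log L$ and radius $\beta'\log L$.

After $j$ turns around $0$, the branch of $y$ is a combination of a fixed basis of branches, with coefficients $O(C^j)$. So on the half-disc,
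$$|\Lambda f|\le L^C\exp\big(CL^{(\beta+\beta')\sigma}\big)=T^{o(1)}.$$
On its diameter we have (6). The points in question lie within distance $\Theta$ of the center, where the diameter has harmonic measure $1-O(1/\log L)$. The two-constants theorem gives the claim. $\square$

### B.9 Proof of Lemma 4

Write $M=UDV$ in Smith normal form. Here $U$ and $V$ are holomorphic and invertible near $0$, and $D$ is rectangular diagonal, with entries that are zero or integer powers of $z$. Let $D^+$ be the transpose of $D$ with its nonzero entries inverted, and put $M^+=V^{-1}D^+U^{-1}$. Then $MM^+$ is holomorphic and $MM^+M=M$.

With $b=(b_0,\dots,b_\nu)$, the row $b^\circ=b-cM^+=b(I-MM^+)$ is holomorphic and satisfies $b^\circ M=0$. Thus $\sum_jb^\circ_j\partial^j$ annihilates $f$ exactly.

We claim that $b^\circ_\nu$ vanishes at $0$ to order at least $p$. Suppose its order is $p'<p$.

- If $p'\ge1$, divide by a unit. Lemma 2(i) then makes the earlier pair $(\nu,p')$ feasible, which is impossible.
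- If $p'=0$, then $f$ is holomorphic at $0$, and $f(0)=0$ by continuity. The operator $z\partial-zf'/f$ makes $(1,1)$ feasible, so $\nu=1$. But a nonzero solution of a nonsingular first-order equation cannot vanish.

This proves the claim. So the last entry of $cM^+$ agrees with $(z-\delta)^p$ modulo $z^p$, and its coefficient of $z^{p-1}$ is $-p\delta$. $\square$

### B.10 Proof of Lemma 5

Let $v_1,\dots,v_k$ be a basis of the span of the branches of $f$, so that $k\le n$. Then $f$ solves the Wronskian equation $\operatorname{Wr}(v_1,\dots,v_k,f)=0$, which has order $k$.

One turn around $0$ multiplies all coefficients of this equation by the same nonzero constant, the determinant of the induced change of basis. After multiplication by a suitable complex power of $z$, the coefficients are single-valued and grow at most polynomially, so they are meromorphic at $0$. Hence $n\le k$. $\square$
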